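# SUFFICIENCY OF THE MINIMUM PRINCIPLE WITHOUT CONVEXITY FOR STOCHASTIC EVOLUTION EQUATIONS ON HILBERT SPACES AND EXAMPLES OF NON-OPTIMAL EXTREMALS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider fully observed evolution equations on Hilbert spaces with additive Hilbert–Schmidt noise and relaxed controls acting through the noise. The data are bounded and have bounded Hölder derivatives in the state. We prove that every control satisfying the first order minimum principle is optimal, provided the semigroup acts on the noise space as a quasi-contraction. No convexity in the state or the control is assumed, and linearly convex functionals of the law may be added to the cost. Two examples, with costs smooth in the state and measurable in time, show how far this can be taken. The first implies that, for noise of finite rank, the principle is sufficient for all such data if and only if the semigroup preserves the range of the noise. The second shows that sufficiency can fail when the bound on the control drift is weakened by an arbitrarily small fractional power of the generator.

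**Keywords:** stochastic minimum principle, sufficient conditions, relaxed controls, Hilbert spaces, McKean-Vlasov costs.

**2010 Mathematics Subject Classification:** 93E20, 49K45, 60H15.

## 1. Introduction

The stochastic minimum principle is a necessary condition of optimality. In [1], Ahmed develops it for McKean-Vlasov evolution equations with relaxed controls. His Corollary 6.4 asserts that it is also sufficient when the Hamiltonian and the terminal cost are convex in the state and its law. Convexity is the standard hypothesis for such a converse [2, 18], and it remains so in recent work [7, 16]. Here we ask how far noise can take its place.

Some answers are known. In finite dimensions, if the noise is nondegenerate and the Hamiltonian has a Lipschitz minimizer, one can appeal to uniqueness for forward-backward equations [6, 12]. Comparison arguments give uniqueness under weaker continuity when the backward component is scalar [13]. Zhou and Lu [19] prove that critical points among smooth feedback controls are optimal when the Hamiltonian is strongly convex in the control. In the weak formulation there are necessary and sufficient conditions [5], but their multiplier is not the solution of the adjoint equation.

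These results do not cover the relaxed controls of [1]. There the Hamiltonian is affine in the control, and its minimizer is in general discontinuous and set valued. A control satisfying the principle, called an extremal, is merely an adapted process with no known regularity.

We prove three results for equations with additive noise, full observation and controls acting through the noise.

1. If the data are bounded with bounded Hölder derivatives, and the semigroup acts on the noise space as a quasi-contraction, then every extremal is optimal (Theorem 5.2). To our knowledge this is new even for $dx=u\,dt+dW$ in $\mathbb R^2$ with a finite control set.
2. If the generator carries noise into a direction that receives none directly, there is a problem with three control values and a strict, non-optimal extremal (Theorem 6.1). This gives an exact criterion for noise of finite rank (Corollary 6.2).
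3. If the bound on the control drift $b$ is replaced by a bound on $(-A)^{-\beta}b$, there are non-optimal extremals for every $\beta\in(0,1/2)$, even with injective noise commuting with a self-adjoint generator $A$ (Theorem 6.3).

For the first result we compare the adjoint with the gradient of the value function. If they differ by $\varepsilon$, about $n=\log(1/\varepsilon)$ time scales contribute to the error. Estimating them separately costs a factor $n$, which is too much. Concavity of the minimized Hamiltonian in the adjoint variable reduces the factor to $\sqrt{n\log n}$. We can then step backwards in time by $1/(n\log n)$, and the sum of these steps diverges.

The dyadic decomposition is in the spirit of Davie [4] and Lê [11]. The use of barycentres against concave functions comes from weak transport inequalities [9, 14]. The chains of stages in our examples recall Tsirelson's equation [17], and the second example records its past somewhat as a tree code does [15].

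Sections 2 and 3 contain the model and the analytic framework. Section 4 proves the main inequality, Section 5 proves sufficiency, and Section 6 presents the examples.

## 2. System model and basic assumptions

Let $X,H$ be real separable Hilbert spaces and $I=[0,T]$. Let $W$ be a cylindrical Wiener process on $H$, let $x_0\in L_2(\Omega,X)$ be independent of $W$, and let $\mathcal F_t$ be the completed filtration they generate. The operator $A$ generates a $C_0$-semigroup $S_t$ on $X$, and $\sigma:H\to X$ is Hilbert–Schmidt.

Let $U$ be a compact metric space. Admissible controls are the progressively measurable processes with values in the probability measures on $U$. Functions of $\xi\in U$ are extended to measures by integration. The system, understood in the mild sense, and the cost are

$$dx=Ax\,dt+\sigma b(t,x,u)\,dt+\sigma\,dW,\qquad x(0)=x_0,\tag{1}$$

$$J(u)=\mathbf E\Big\{\int_0^T\ell(t,x_t,u_t)\,dt+\Phi(x_T)\Big\}.\tag{2}$$

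**(A1)** The functions $b:I\times X\times U\to H$, $\ell$ and $\Phi$ are bounded and Borel. Both $b$ and $\ell$ are continuous in $(x,\xi)$ and Fréchet differentiable in $x$. Their derivatives are bounded and $\alpha$-Hölder in $x$, uniformly in $(t,\xi)$, for some $\alpha\in(0,1]$. The function $\Phi$ has a bounded continuous derivative.

**(A2)** There is a $C_0$-semigroup $R_t$ on $H$ with $\|R_t\|\le e^{\varpi t}$ for some $\varpi\ge0$, such that $S_t\sigma=\sigma R_t$.

Assumption (A2) holds if $A=0$, or if $X=H$ is finite dimensional and $\sigma$ is invertible. It also holds if $X=H$, $A$ is dissipative and $\sigma$ commutes with $S_t$, as for the heat equation with diagonal noise.

Put $\mathcal H(t,x,p,u)=\ell(t,x,u)+(p,b(t,x,u))$ and $\widehat{\mathcal H}(t,x,p)=\min_{\xi\in U}\mathcal H(t,x,p,\xi)$. The adjoint pair $(\psi,Q)$ of a control $u$ is the unique adapted mild solution [8, 10] of

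$$-d\psi=A^*\psi\,dt+\mathcal H_x(t,x,\sigma^*\psi,u)\,dt-Q\,dW,\qquad\psi_T=\Phi_x(x_T).\tag{3}$$

Here $Q$ is part of the unknown. By Gronwall's inequality $\psi$ is bounded. Martingale representation and Burkholder's inequality then show that $\int_I\|Q\|_{HS}^2dt$ has moments of all orders.

Set $p=\sigma^*\psi$. We call $u$ an **extremal** if

$$\mathcal H(t,x_t,p_t,u_t)=\widehat{\mathcal H}(t,x_t,p_t)\qquad dt\times P\text{-a.e.}\tag{4}$$

It is **strict** if the minimizer is a.e. unique. For our model, (4) is the pointwise form of the necessary condition (57) of [1].

## 3. Mathematical framework

In Sections 3–5 we assume (A1) and (A2). We put $K=\sup|b|$, and $C$ denotes constants depending only on the data.

Given a control, write $b_t=b(t,x_t,u_t)$. By Girsanov's theorem, $B=W+\int_0^\cdot b_t\,dt$ is a cylindrical $\mathcal F_t$-Wiener process under an equivalent probability $\tilde P$. We write $\tilde E_r$ for its conditional expectation given $\mathcal F_r$. Under $\tilde P$, the state is an Ornstein–Uhlenbeck process, with transition semigroup $\Pi_\tau$.

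The symbol $\nabla$ denotes differentiation along the noise, so $\nabla\phi=\sigma^*\phi_x$ for smooth $\phi$. For $r<s$ and $e\in H$, put

$$\eta_{r,s}(e)=\frac1{s-r}\int_r^s(R_{\theta-r}e,dB_\theta).$$

By (A2),

$$\tilde E\big[\eta_{r,s}(e)\,(x_s-S_{s-r}x_r)\big]=S_{s-r}\sigma e=\sigma R_{s-r}e.\tag{5}$$

Hence the Cameron–Martin formula [3] gives, for bounded Borel $\phi$,

$$(\nabla\Pi_{s-r}\phi(x_r),e)=\tilde E_r[\phi(x_s)\eta_{r,s}(e)],\tag{6}$$

$$\|\nabla^k\Pi_\tau\phi\|_\infty\le C_k\tau^{-k/2}\|\phi\|_\infty,\qquad\mathrm{Lip}(\nabla\Pi_\tau\phi)\le C\tau^{-1/2}\,\mathrm{Lip}(\phi).\tag{7}$$

If $\nabla\phi$ exists and is bounded, then $\nabla\Pi_\tau\phi=R_\tau^*\Pi_\tau\nabla\phi$. We also use the Clark–Ocone formula

$$\phi(x_s)=\Pi_{s-r}\phi(x_r)+\int_r^s\nabla\Pi_{s-\theta}\phi(x_\theta)\,dB_\theta.\tag{8}$$

It applies to bounded $H$-valued $\phi$ as well. In that case (6) and Bessel's inequality bound $\|\nabla\Pi_\tau\phi\|_{HS}$ by $C\tau^{-1/2}\|\phi\|_\infty$.

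The next lemma is a form of the usual verification theorem; compare [8].

**Lemma 3.1.** *There is a bounded Borel function $v:I\times X\to H$ such that*

$$v(t)=\nabla\Pi_{T-t}\Phi+\int_t^T\nabla\Pi_{s-t}F(s)\,ds,\qquad F(s,x)=\widehat{\mathcal H}(s,x,v(s,x)).\tag{9}$$

*Moreover $\mathrm{Lip}\,F(t)\le C(T-t)^{-1/2}$. Every control satisfying $\mathcal H(t,x_t,v(t,x_t),u_t)=F(t,x_t)$ a.e. is optimal.*

**Proof.** The function $\widehat{\mathcal H}$ is $K$-Lipschitz in $p$ and $C(1+|p|)$-Lipschitz in $x$. By (7), the right side of (9) is a contraction in the sup norm with weight $e^{-\lambda(T-t)}$, for large $\lambda$. The Picard iterates starting from zero are uniformly bounded, and their Lipschitz constants satisfy

$$L_{m+1}(t)\le C(T-t)^{-1/2}+C\int_t^T(s-t)^{-1/2}L_m(s)\,ds.$$

For large $\lambda$, induction gives $L_m(t)\le2Ce^{\lambda(T-t)}(T-t)^{-1/2}$. This proves the Lipschitz bound.

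Let $V=\Pi_T\Phi+\int_I\Pi_sF(s)\,ds$. By (8) and the stochastic Fubini theorem,

$$\Phi(x_T)+\int_IF(t,x_t)\,dt=V(x_0)+\int_I(v(t,x_t),dB_t).$$

Taking expectations under $P$, we obtain for every control

$$J(u)=\mathbf EV(x_0)+\mathbf E\int_I\big[\mathcal H(t,x_t,v(t,x_t),u_t)-F(t,x_t)\big]dt.$$

The integrand is nonnegative, and the last assertion follows. ■

## 4. An inequality for concave functions

Fix $r<s$ and $n\ge2$. For $0\le j\le n$, put $\tau_j=2^{-j}(s-r)$ and $r_j=s-\tau_j$. For a bounded $\mathcal F_s$-measurable $H$-valued variable $Y$, set

$$Y_j=\tilde E_{r_j}Y,\qquad\Sigma_{r,s}(Y)^2=\sum_{j=0}^n\tau_j^{-1}\tilde E_r|Y-Y_j|^2.$$

**Lemma 4.1.** *Let $G:X\times H\to\mathbb R$ be Borel, with $G(\cdot,0)$ bounded. Suppose $G$ is concave and $K$-Lipschitz in its second argument. Let $|e|\le1$ and $\eta_j=\eta_{r_j,s}(R_{r_j-r}e)$. Then*

$$\big|\tilde E_r[G(x_s,Y_n)\eta_n-G(x_s,Y_0)\eta_0]\big|\le CK\sqrt{\log n}\;\Sigma_{r,s}(Y).\tag{10}$$

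**Proof.** We may assume $Y=Y_n$, since this replacement does not increase $\Sigma=\Sigma_{r,s}(Y)$. Write $E=\tilde E_r$. All norms below are conditional on $\mathcal F_r$.

Let $\mathcal K_j$ be generated by $\mathcal F_{r_j}$ and $x_s$. By (5), all $\eta_k$ with $k\ge j$ have the same covariance with the Gaussian vector $x_s-S_{\tau_j}x_{r_j}$. Therefore

$$m_j:=E[\eta_j\mid\mathcal K_j]=E[\eta_n\mid\mathcal K_j]$$

is a $\mathcal K_j$-martingale. Each $m_j$ is a Wiener integral over $[r_j,s]$, with variance at most $C/\tau_j$. The increment $\zeta_j=m_{j+1}-m_j$ is centred Gaussian, is independent of $\mathcal K_j$, and has variance at most $C/\tau_j$.

In (10) we can replace $\eta_n,\eta_0$ by $m_n,m_0$. Also

$$\big|E[(G(x_s,Y)-G(x_s,Y_0))m_0]\big|\le CK\Sigma.$$

Since $e$ can be replaced by $-e$, it remains to bound $\sum_{j<n}E[G(x_s,Y)\zeta_j]$ from below.

Put $c_j=E\zeta_j^+=E\zeta_j^-$ and $\hat Y_j=c_j^{-1}E[Y\zeta_j^-\mid\mathcal K_j]$, with $\hat Y_j=Y_j$ if $c_j=0$. Jensen's inequality gives

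$$E[G(x_s,Y)\zeta_j^-\mid\mathcal K_j]\le c_jG(x_s,\hat Y_j)=E[G(x_s,\hat Y_j)\zeta_j^+\mid\mathcal K_j].$$

Now use one supergradient of $G(x_s,\cdot)$ at $Y$ for all $j$ at once. This yields

$$\sum_jE[G(x_s,Y)\zeta_j]\ge E\sum_j\zeta_j^+\big(G(x_s,Y)-G(x_s,\hat Y_j)\big)\ge-K\,E\Big|\sum_j\zeta_j^+(Y-\hat Y_j)\Big|.$$

With $N_j=\zeta_j^-(Y-Y_j)$, we have

$$\zeta_j^+(Y-\hat Y_j)=\zeta_j(Y-Y_j)-(\zeta_j^+-c_j)(\hat Y_j-Y_j)+\big(N_j-E[N_j\mid\mathcal K_j]\big).\tag{11}$$

We estimate the three sums separately. Let $d_k=Y_{k+1}-Y_k$ for $k<n$, and $d_k=0$ otherwise. Note that $\sum_k\tau_k^{-1}E|d_k|^2\le\Sigma^2$.

The first sum equals $\sum_kd_km_{k+1}-(Y-Y_0)m_0$. For $k\le l$, the conditional expectation of $m_{k+1}m_{l+1}$ given $\mathcal F_{r_{l+1}}$ is deterministic. Since the $d_k$ are orthogonal,

$$E\Big|\sum_kd_km_{k+1}\Big|^2=\sum_kE|d_k|^2\,Em_{k+1}^2\le C\Sigma^2.$$

Also $E|(Y-Y_0)m_0|\le C\Sigma$.

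The second sum consists of $\mathcal K_j$-martingale differences. Cauchy–Schwarz gives $|\hat Y_j-Y_j|^2\le CE[|Y-Y_j|^2\mid\mathcal K_j]$. So this sum has $L_2$ norm at most $C\Sigma$.

For the third sum, let $\bar\zeta_j=\min(\zeta_j^-,L\tau_j^{-1/2})$. Choose $L=C\sqrt{\log n}$ so that $\|\zeta_j^--\bar\zeta_j\|_2\le C\tau_j^{-1/2}/n$. Replacing $\zeta_j^-$ by $\bar\zeta_j$ changes the sum by at most $C\Sigma$ in $L_1$. What remains is

$$\sum_{l\ge0}\sum_j\big(\bar\zeta_jd_{j+l}-E[\bar\zeta_jd_{j+l}\mid\mathcal K_j]\big).$$

For fixed $l$, the $j$th term is $\mathcal K_{j+l+1}$-measurable and has mean zero given $\mathcal K_j$. Terms whose indices differ by more than $l$ are therefore orthogonal. The inner sum thus has squared $L_2$ norm at most $(2l+1)2^{-l}L^2\Sigma^2$. Summing the square roots over $l$ gives $CL\Sigma$, and (10) follows. ■

## 5. Sufficiency of the necessary conditions

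Fix an extremal $u$ and put

$$\Delta(t)=\sup_{t\le s\le T}\|p_s-v(s,x_s)\|_{L_\infty(\Omega)}.$$

Since $\sigma^*S_t^*=R_t^*\sigma^*$, equations (3) and (9) give

$$p_t=R_{T-t}^*\mathbf E[\nabla\Phi(x_T)\mid\mathcal F_t]+O(T-t),\qquad v(t,x_t)=R_{T-t}^*\tilde E_t\nabla\Phi(x_T)+O(\sqrt{T-t}).$$

The conditional Girsanov density differs from $1$ by $O(\sqrt{T-t})$ in $L_2$. Hence

$$\Delta(t)\le C\sqrt{T-t}.\tag{12}$$

**Lemma 5.1.** *There are constants $c,\varepsilon_0>0$ and $C_0>1$ with the following property. Let $0<\varepsilon\le\varepsilon_0$ and*

$$n=\lceil20\alpha^{-1}\log_2(1/\varepsilon)\rceil,\qquad h=c/(n\log n).$$

*If $0\le t_1\le T-\varepsilon^3$ and $\Delta(t_1)\le\varepsilon$, then $\Delta(t_0)\le C_0\varepsilon$, where $t_0=(t_1-h)^+$.*

**Proof.** The constants $C$ below do not depend on $\varepsilon$ or on $c\le1$. Note that $\varepsilon^{-9}2^{-\alpha n/2}\le\varepsilon$.

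*Step 1: an equation for the error.* Let $\mathcal N$ be a standard cylindrical Gaussian variable on $H$. Put $F^\varepsilon(s,x)=\mathbf EF(s,x+\varepsilon^3\sigma\mathcal N)$ for $s\le T-\varepsilon^3$, and $F^\varepsilon=0$ afterwards. Define $w$ by the right side of (9), with $F^\varepsilon$ in place of $F$.

By Lemma 3.1 and (7), on $[0,T-\varepsilon^3]$ we have

$$|F^\varepsilon-F|+|w-v|\le C\varepsilon^{3/2}\le\varepsilon.$$

On the same interval, the first two derivatives of $w$ and $F^\varepsilon$ along the noise are bounded by $C\varepsilon^{-9}$. The operator $\nabla w$ is symmetric, because $w$ is a gradient. Set

$$D_t=p_t-w(t,x_t),\qquad\delta=\varepsilon+\sup_{t_0\le t\le t_1}\|D_t\|_\infty.$$

Then $\delta\le C$ and $\|D_{t_1}\|_\infty\le2\varepsilon$.

For $t_0\le r<s\le t_1$, the definition of $w$ and (8) give

$$w(r,x_r)=R^*_{s-r}w(s,x_s)+\int_r^sR^*_{\theta-r}\big[\nabla F^\varepsilon(\theta,x_\theta)\,d\theta-\nabla w(\theta,x_\theta)\,dB_\theta\big].$$

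Apply $\sigma^*$ to (3) and subtract. With $Z=\sigma^*Q-\nabla w$, we get

$$D_r=R^*_{s-r}D_s+\int_r^sR^*_{\theta-r}(\gamma_\theta+Z_\theta b_\theta)\,d\theta-\int_r^sR^*_{\theta-r}Z_\theta\,dB_\theta,\tag{13}$$

where $\gamma=\sigma^*\mathcal H_x+(\nabla w)b-\nabla F^\varepsilon$. We have $|\gamma|\le C\varepsilon^{-9}$ and $\tilde E\int_{t_0}^{t_1}\|Z\|_{HS}^2\,dt<\infty$.

Define

$$G(s,x,d)=\widehat{\mathcal H}(s,x,w(s,x)+d)-F^\varepsilon(s,x),\qquad G_s=G(s,x_s,D_s).$$

This function is concave and $K$-Lipschitz in $d$. For $|d|\le\delta$, it is bounded by $C\delta$ and is $C\varepsilon^{-9}$-Lipschitz in $x$ along the noise.

By symmetry of $\nabla w$, the vector $\gamma_s$ is the gradient at $y=0$ of

$$y\mapsto\mathcal H\big(s,x_s+\sigma y,w(s,x_s+\sigma y)+D_s,u_s\big)-F^\varepsilon(s,x_s+\sigma y).$$

This function dominates $G(s,x_s+\sigma y,D_s)$, with equality at $y=0$ by (4). Thus, for a.e. $s$, almost surely,

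$$G(s,x_s+\sigma y,D_s)-G_s\le(\gamma_s,y)+C\varepsilon^{-9}|y|^{1+\alpha},\qquad|y|\le1.\tag{14}$$

*Step 2: integration by parts.* Write $\Sigma_{r,s}=\Sigma_{r,s}(D_s)$. We claim that, for a.e. $s\le t_1$ and all $r\in[t_0,s)$,

$$\big|\tilde E_r[(\gamma_s,R_{s-r}e)-G_s\,\eta_{r,s}(e)]\big|\le C|e|\big(\sqrt{\log n}\,\Sigma_{r,s}+\varepsilon\big).\tag{15}$$

Take $|e|=1$ and use the notation of Section 4 with $Y=D_s$. Put $e'=R_{s-r}e$ and $\kappa=\sqrt{\tau_n}\le2^{-n/2}$. Apply (14) with $y=\kappa e'$. Since $\tilde E_r|D_s-Y_n|\le\kappa\Sigma_{r,s}$, we obtain

$$\tilde E_r(\gamma_s,e')\ge\kappa^{-1}\tilde E_r\big[G(s,x_s+\kappa\sigma e',Y_n)-G(s,x_s,Y_n)\big]-C(\Sigma_{r,s}+\varepsilon).$$

By (6) on $[r_n,s]$, the first term on the right is the average over $\lambda\in[0,\kappa]$ of

$$\tilde E_r[G(s,x_s+\lambda\sigma e',Y_n)\eta_n].$$

Lemma 4.1 replaces $(Y_n,\eta_n)$ by $(Y_0,\eta_0)$, at a cost of $C\sqrt{\log n}\,\Sigma_{r,s}$. Removing the shift $\lambda\sigma e'$ then costs at most $C\varepsilon^{-9}\kappa(s-r)^{-1/2}\le C\varepsilon$. Replacing $Y_0$ by $D_s$ costs at most $C\Sigma_{r,s}$.

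This proves one side of (15), and $-e$ gives the other. By linearity and separability, (15) extends to bounded $\mathcal F_r$-measurable $e$.

*Step 3: testing $\gamma$ against the past.* Fix $t\in[t_0,t_1)$ and an event $\Gamma\in\mathcal F_t$ of positive probability. Write $\mathbb E=\tilde E[\,\cdot\mid\Gamma]$, and let $\|\cdot\|$ be the corresponding $L_2$ norm. Define

$$z^2=\sup_{0<\tau<t_1-t}\ \frac1\tau\int_{t+\tau}^{t_1}\|D_s-R_\tau D_{s-\tau}\|^2ds.$$

Step 4 will show that $z$ is finite. Conditional expectation is the best $L_2$ predictor, so

$$\int_{t+a}^{t_1}\|\Sigma_{s-a,s}\|^2ds\le(n+1)z^2\qquad(0<a<t_1-t).\tag{16}$$

Let $a_i=2^ia$ for $i\in\mathbb Z$. Suppose that $e_i(s)$ is bounded and $\mathcal F_{s-a_i}$-measurable, vanishes unless $s-a_i\ge t$, and satisfies $\int_t^{t_1}\|e_i(s)\|^2ds\le a_iN^2$. We show that

$$\int_t^{t_1}\Big|\mathbb E\Big(\gamma_s,\sum_iR_{a_i}e_i(s)\Big)\Big|\,ds\le C\sqrt c\,N(\delta+z).\tag{17}$$

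Indices with $a_i<2^{-n}$ contribute at most $C\varepsilon^{-9}2^{-n/2}\sqrt h\,N\le C\varepsilon\sqrt h\,N$. There are at most $n+1$ other nonzero indices, and they have $a_i\le h$. Apply (15) to each of them. By (16), the error terms total at most

$$C\sum_i\sqrt{a_i}\,N\big(\sqrt{n\log n}\,z+\varepsilon\sqrt h\big)\le C\sqrt c\,N(z+\delta).$$

For the main terms, Itô's isometry gives

$$\Big\|\sum_i\eta_{s-a_i,s}(e_i)\Big\|^2\le C\sum_{i,k}\frac{\|e_i\|\,\|e_k\|}{\max(a_i,a_k)}\le C\sum_i\frac{\|e_i\|^2}{a_i}.$$

As $|G_s|\le C\delta$, they contribute at most $C\delta\sqrt{hn}\,N$. This proves (17).

We use (17) twice. First take $e_i(s)=D_{s-a_i}-R_{a_i}D_{s-2a_i}$ for $i\ge0$, reading $D$ as zero before time $t$, and take $e_i=0$ for $i<0$. The sum in (17) telescopes, and we may take $N^2=z^2+\delta^2$. Hence

$$\int_{t+a}^{t_1}|\mathbb E(\gamma_s,R_aD_{s-a})|\,ds\le C\sqrt c\,(\delta+z)^2.\tag{18}$$

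Next take $e_i(s)=R_{s-a_i-t}D_t\,\mathbf 1_{\{a_i\le s-t<2a_i\}}$, with $N=C\delta$. This gives

$$\int_t^{t_1}|\mathbb E(\gamma_s,R_{s-t}D_t)|\,ds\le C\sqrt c\,\delta(\delta+z).\tag{19}$$

*Step 4: closing the estimate.* Expand the square and use (13) and $\|R_\tau\|\le e^{\varpi\tau}$. We obtain

$$\|D_{r+\tau}-R_\tau D_r\|^2\le\|D_{r+\tau}\|^2-\|D_r\|^2+C\tau\delta^2+2\int_0^\tau\mathbb E\big(R_aD_r,(\gamma+Zb)_{r+a}\big)\,da.$$

Integrate over $r\in[t,t_1-\tau]$ and divide by $\tau$. The first two terms telescope and contribute at most $\delta^2$. The crude bound on $\gamma$ shows that $z<\infty$. Then (18) gives

$$z^2\le C\delta^2+C\sqrt c\,(\delta+z)^2+C\delta\sqrt h\,z_0,\qquad z_0^2:=\int_t^{t_1}\mathbb E\|Z_s\|_{HS}^2\,ds.\tag{20}$$

We next check that $z_0\le z$. By (13), with $s=r+\tau$,

$$\int_r^sR^*_{\theta-r}Z_\theta\,dB_\theta=R_\tau^*(D_s-\tilde E_rD_s)+(1-\tilde E_r)\int_r^sR^*_{\theta-r}(\gamma+Zb)_\theta\,d\theta.$$

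Take the $L_2$ norm in $(r,\omega)$, divide by $\sqrt\tau$, and let $\tau\to0$. By strong continuity of $R^*$, the left side tends to $z_0$. The first term on the right is at most $e^{\varpi\tau}z$, and the second is $O(\sqrt\tau)$. Hence $z_0\le z$.

For small $c$, (20) therefore implies $z\le C\delta$. Now take $r=t$ and $s=t_1$ in (13), pair with $D_t$, and use (19):

$$\mathbb E|D_t|^2\le C\varepsilon\delta+C\sqrt c\,\delta^2.$$

Since $t$ and $\Gamma$ are arbitrary, $\delta^2\le C\varepsilon\delta+C\sqrt c\,\delta^2$. For small $c$ this gives $\delta\le C_0\varepsilon$. Finally, $\Delta(t_0)\le\delta$. ■

**Theorem 5.2.** *Under (A1) and (A2), every extremal is optimal. Its adjoint satisfies $\sigma^*\psi_t=v(t,x_t)$.*

**Proof.** Put $\varepsilon_k=C_0^{-k}$, and let $h_k$ be the corresponding step in Lemma 5.1. Then $h_k\ge c'/(k\log k)$ for some $c'>0$, so $\sum h_k=\infty$.

Take $k_0$ large and $m\ge k_0$. By (12), $\Delta(T-\varepsilon_m^3)\le\varepsilon_m$. Apply the lemma successively with $\varepsilon_m,\varepsilon_{m-1},\dots,\varepsilon_{k_0}$. The restriction on $t_1$ holds at each step, because $h_{k+1}\ge\varepsilon_k^3$. We obtain

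$$\Delta\Big(\Big(T-\sum_{k=k_0}^mh_k\Big)^+\Big)\le\varepsilon_{k_0-1}.$$

Letting $m\to\infty$ and then $k_0\to\infty$ gives $\Delta(0)=0$. The conclusion follows from (4) and Lemma 3.1. ■

We now add to (2) the McKean-Vlasov cost $\int_IL(t,\mu_t)\,dt+\Psi(\mu_T)$, where $\mu_t$ is the law of $x_t$. Suppose $L$ and $\Psi$ are bounded, Borel and linearly convex, with derivatives $L_\mu$ and $\Psi_\mu$. Thus

$$\Psi(\mu')\ge\Psi(\mu)+\int_X\Psi_\mu(\mu;x)\,(\mu'-\mu)(dx),$$

and likewise for $L$. As in [1], extremals are defined by adding $L_\mu(t,\mu_t;\cdot)$ to $\ell$ and $\Psi_\mu(\mu_T;\cdot)$ to $\Phi$ in (3).

**Corollary 5.3.** *Assume (A1) and (A2). An extremal of the McKean-Vlasov problem is optimal, provided the two modified costs along it satisfy (A1).*

**Proof.** By Theorem 5.2, the extremal minimizes the classical cost obtained by freezing its own laws in $L_\mu$ and $\Psi_\mu$. Up to an additive constant, this cost is a lower bound for the McKean-Vlasov cost, with equality at the extremal. ■

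**Remark 5.4.** Without noise, linear convexity in the law is not enough. Take $dx=u\,dt$, $x_0=0$, $U=[-1,1]$, and the affine cost $\int\cos x\,\mu_T(dx)$. The control $u=0$ has zero adjoint and maximizes the cost. So Corollary 6.4 of [1] needs a further hypothesis if its convexity in the law is read linearly.

## 6. Non-optimal extremals

In this section $E_t=\mathbf E[\,\cdot\mid\mathcal F_t]$. We call $\ell$ *smooth* if it is bounded and each of its derivatives in $x$ is bounded, uniformly in $(t,x,\xi)$. Both examples have $\Phi=0$ and $b$ independent of $x$. Hence

$$\psi_t=E_t\int_t^TS^*_{s-t}\,\ell_x(s,x_s,u_s)\,ds.\tag{21}$$

**Theorem 6.1.** *Suppose there is $\lambda\in\mathrm{Dom}(A^*)$ with $\sigma^*\lambda=0$ and $e:=\sigma^*A^*\lambda\ne0$. Normalize so that $|e|=1$, and take $U=\{-1,0,1\}$ and $b(\xi)=\xi e$. For every $T$ and $x_0$ there is a smooth running cost, measurable in time, that has a strict extremal which is not optimal.*

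**Proof.** Put $g(a)=\sigma^*S_a^*\lambda$. Then $g(a)=ae+o(a)$, so for small $a$,

$$a/2\le(g(a),e)\le|g(a)|\le2a.$$

For $k\ge k_0$, with $k_0$ large, define

$$t_k=T-2^{-k},\quad s_k=t_k+2^{-16k},\quad I_k=[t_k,s_k),\quad\kappa_k=2^{-k^2},$$

$$y_k(t,x)=2^{20k}(\lambda,S_{s_k-t}x).$$

Let $\ell=\kappa_k(2\xi^2-\xi\sin y_k(t,x))$ for $t\in I_k$, and $\ell=2\xi^2$ at all other times. This cost is smooth, since $\kappa_k2^{20kj}$ is bounded in $k$ for each $j$. It vanishes for $\xi=0$ and is positive otherwise. So the zero control is the only optimal one.

Write $Y_k(t)=y_k(t,x_t)$. Define $u=a_k$ on $I_k$ and $u=0$ elsewhere, where

$$a_{k_0}=1,\qquad a_{k+1}=a_k\,\mathrm{sgn}\cos Y_{k+1}(t_{k+1}),\qquad\mathrm{sgn}\,0=1.$$

We show that $u$ is a strict extremal.

For $t\le s_k$ we have $dY_k=2^{20k}(g(s_k-t),u_te\,dt+dW_t)$. Therefore

$$E_{t_k}|Y_k(s)-Y_k(t_k)|\le C2^{-4k}\qquad(s\in I_k).$$

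Let $t\in I_k$. The control up to time $t_{k+1}$ is then $\mathcal F_t$-measurable. So $Y_{k+1}(t_{k+1})$ is conditionally Gaussian, with variance at least $C^{-1}2^{37k}$. Consequently

$$E_t|\cos Y_{k+1}(t_{k+1})|\ge E_t\cos^2Y_{k+1}(t_{k+1})\ge1/3.$$

Combining these two estimates,

$$E_t[a_ka_{k+1}\cos Y_{k+1}(s)]\ge1/4\qquad(s\in I_{k+1}).\tag{22}$$

By (21), for every $t$,

$$-(p_t,e)=\sum_{l:\,s_l>t}2^{20l}\kappa_l\,(g(s_l-t),e)\,E_t\int_{I_l\cap[t,T]}a_l\cos Y_l(s)\,ds.\tag{23}$$

For $t\in I_k$, multiply (23) by $a_k$. Since $s_{k+1}-t\ge2^{-k-2}$, (22) shows that the term $l=k+1$ is at least $2^{k-2}\kappa_k$. The term $l=k$ is at most $2^{1-12k}\kappa_k$ in absolute value. The terms $l\ge k+2$ total at most $2^{6-k}\kappa_k$ in absolute value.

Hence $a_k(p_t,e)<-3\kappa_k$. The Hamiltonian is therefore negative at $\xi=a_k$, zero at $\xi=0$, and positive at $\xi=-a_k$.

Outside the intervals $I_k$, (23) gives $|(p_t,e)|\le C\sum_{l\ge k_0}2^{4l}\kappa_l<2$. There $\xi=0$ is the unique minimizer. ■

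The theorem applies to $dx^1=x^2dt$, $dx^2=u\,dt+dW$. It also applies to the Dirichlet wave equation on a bounded domain with any nonzero Hilbert–Schmidt noise acting on the velocity. There one takes $\lambda=(\varphi,0)$, where $\varphi$ is an eigenfunction of the Laplacian that is not orthogonal to the range of the noise.

**Corollary 6.2.** *Let $\sigma$ have finite rank. The following are equivalent:*

*(i) for all $U,b,\ell,\Phi$ satisfying (A1), every extremal is optimal;*

*(ii) $S_t(\sigma H)\subset\sigma H$ for all $t\ge0$.*

**Proof.** Assume (ii). Define $R_t=\sigma^{-1}S_t\sigma$ on the finite dimensional space $(\ker\sigma)^\perp$, and let $R_t$ be the identity on $\ker\sigma$. This semigroup has a bounded generator, so (A2) holds. Theorem 5.2 gives (i).

Assume (i). By Theorem 6.1, $\sigma^*\lambda=0$ implies $\sigma^*A^*\lambda=0$ on $\mathrm{Dom}(A^*)$. Thus $\sigma^*A^*=M\sigma^*$ there, for an operator $M$ of finite rank. It follows that $\sigma^*S_t^*=e^{tM}\sigma^*$, and taking adjoints gives (ii). ■

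The second example keeps (A2) and has injective noise. The only hypothesis of Theorem 5.2 that it violates is the boundedness of $b$.

**Theorem 6.3.** *Let $0<\beta<1/2$. There is a system (1) with $X=H$ and the following properties.*

- *$A$ is negative definite and self-adjoint, with compact resolvent.*
- *$\sigma$ is injective, Hilbert–Schmidt, and commutes with $S_t$.*
- *$b=b(t,\xi)$ satisfies $|(-A)^{-\beta}b|\le1$ and $|\sigma b|\le1$.*
- *$\ell$ is smooth, and $b,\ell$ are measurable in $t$ and continuous in $(x,\xi)$.*
- *Some extremal is not optimal.*

**Proof.** *Step 1: the spaces.* Put

$$h_k=k^{-1-\beta},\quad n_k=\lceil k^{1-\beta}\rceil,\quad N_k=2^{n_k},\quad\kappa_k=2^{-k}.$$

For $k\ge k_0$, with $k_0$ large, let $t_k=T-\sum_{l\ge k}h_l$ and $I_k=[t_k,t_{k+1})$. We drop the index $k$ from $h,n,N$ when it is clear.

Divide $I_k$ into $N$ equal steps, numbered $0,\dots,N-1$. For $0\le j<n$, a *$j$-block* consists of $2^j$ consecutive steps starting at a multiple of $2^j$. Its duration is $\tau_j=2^jh/N$. For $m\ge N/2$, let $B_j(m)$ be the $j$-block just before the one containing step $m$.

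A *labelling* $a$ assigns to every block a phase in $\{0,2\pi/3,4\pi/3\}$. Let $\mathbf a(i)$ be the word formed by the phases of the $n$ blocks containing step $i$.

We construct Euclidean spaces $X_k$ and finite sets $\Theta_k\subset X_k$ of unit vectors. Start with $X_{k_0-1}=\mathbb R$ and $\Theta_{k_0-1}=\{1\}$. Given $\Theta_{k-1}$, choose unit vectors $\chi(\theta)$, $\theta\in\Theta_{k-1}$, with pairwise inner products at most $1/2$. Random signs and Hoeffding's inequality provide these in dimension at most $C(1+\log|\Theta_{k-1}|)$.

Obtain $X_k$ from this space by adjoining orthonormal vectors $e_{i,\mathbf a}$, one for each step $i$ and each of the $3^n$ words $\mathbf a$. Let $U_k$ be the set of pairs $(\theta,a)$, where $\theta\in\Theta_{k-1}$ and $a$ is a labelling. Let $\Theta_k$ consist of the vectors

$$\vartheta(\theta,a)=2^{-1/2}\Big(\chi(\theta)+N^{-1/2}\sum_ie_{i,\mathbf a(i)}\Big),\qquad(\theta,a)\in U_k.$$

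We have $|\Theta_k|\le3^{2N_k}|\Theta_{k-1}|$ and $n_k=o(k)$. Hence $\dim X_k=e^{o(k)}$.

Let $X=\bigoplus X_k$. On $X_k$, set $A=-1/h_k$ and $\sigma=\sigma_k:=k^{-2}(\dim X_k)^{-1/2}$. Let $U$ be the one-point compactification of the disjoint union of the $U_k$, with added point $\infty$.

*Step 2: the data.* Suppose $t$ lies in step $m\ge N/2$ of $I_k$ and $\xi=(\theta,a)\in U_k$. Put

$$y(t,x,\theta)=\sigma_{k-1}^{-1}e^{(t-t_k)/h_{k-1}}(\theta,x),$$

$$b(t,\xi)=-\tfrac12h^{-\beta}\Big(\chi(\theta)+\sum_{i<m}\frac{e_{i,\mathbf a(i)}}{\sqrt{n(m-i)}}\Big),$$

$$\ell(t,x,\xi)=\kappa_k\sum_{j<n}\sqrt{\tau_j}\,\Big[2+\sin\Big(\frac{y(t,x,\theta)}{\sqrt{\tau_j}}-a(B_j(m))\Big)\Big].$$

In all other cases put $b=0$ and $\ell=0$.

Since $\sum_{i<m}1/(n(m-i))\le2$, we have $|b|\le h^{-\beta}$ on $I_k$. This gives both stated bounds on $b$. For each $t$, only finitely many $\xi$ give nonzero values, so the data are continuous on $U$. Each fixed derivative of $\ell$ is bounded on $I_k$ by $2^{-k}e^{o(k)}$, so $\ell$ is smooth. The control $u\equiv\infty$ has cost zero.

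*Step 3: the control.* Set $\theta_{k_0-1}=1$. Suppose an $\mathcal F_{t_k}$-measurable $\theta_{k-1}\in\Theta_{k-1}$ has been defined. On $I_k$ the control acts only in $X_k$. Therefore $y_t=y(t,x_t,\theta_{k-1})$ satisfies

$$dy_t=e^{(t-t_k)/h_{k-1}}(\theta_{k-1},dW_t),$$

and its variance rate is deterministic and at most $e^2$.

For a $j$-block $B$ starting at time $t_B$, let $a^o(B)$ be the first phase satisfying

$$\cos\big(y_{t_B}/\sqrt{\tau_j}-a^o(B)\big)\ge1/2.$$

Put $\theta_k=\vartheta(\theta_{k-1},a^o)$, which is $\mathcal F_{t_{k+1}}$-measurable.

In step $m\ge N/2$, let $u_t=(\theta_{k-1},a^o)$, with the phases of blocks that do not begin before step $m$ replaced by $0$. Those phases do not enter $b$ or $\ell$. At all other times let $u_t=\infty$. This control is adapted and has positive cost, so it is not optimal.

*Step 4: the minimum condition.* If $t$ is in step $m\ge N/2$ and $B=B_j(m)$, then $t-t_B\le2\tau_j$. The Gaussian characteristic function gives

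$$E_{t_B}\cos\big(y_t/\sqrt{\tau_j}-a^o(B)\big)\ge\tfrac12e^{-e^2}.\tag{24}$$

Only the cost on $I_{k+1}$ depends on the $X_k$ component of the state. Apply (21), and apply (24) on $I_{k+1}$. For $t\in I_k$, the $X_k$ component of $p_t$ is then $E_t[\Lambda_t\theta_k]$. Here $\Lambda_t$ is a scalar $\mathcal F_{t_{k+1}}$-measurable variable with

$$\Lambda_t\ge C^{-1}\kappa_{k+1}n_{k+1}h_{k+1}.$$

Let $t$ be in step $m\ge N/2$ and $\xi=(\theta,a)\in U_k$. The product $(\theta_k,b(t,\xi))$ is $\mathcal F_t$-measurable. Hence $(p_t,b(t,\xi))=-\lambda_tM(\xi)$, where

$$\lambda_t\ge C^{-1}\kappa_knh^{1-\beta},\qquad M(\xi)=(\chi(\theta_{k-1}),\chi(\theta))+\sum_{i<m}\frac{\mathbf 1_{\{\mathbf a(i)=\mathbf a^o(i)\}}}{\sqrt{nN(m-i)}}.$$

For $\xi\notin U_k$ the same formula holds with $M(\xi)=0$. The function $M$ is maximal at $u_t$. We compare $u_t$ with any other $\xi$.

Suppose first that $\xi\notin U_k$ or $\theta\ne\theta_{k-1}$. Then $M$ drops by at least $1/2$, while $\ell$ drops by at most $C\kappa_k\sqrt h$.

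Suppose next that $\theta=\theta_{k-1}$, and let $j$ be the largest level with $a(B_j(m))\ne a^o(B_j(m))$. If there is no such level, $\ell$ is unchanged and there is nothing to prove. Otherwise $\ell$ drops by at most $C\kappa_k\sqrt{2^jh/N}$. All $2^j$ steps $i$ of $B_j(m)$ have $\mathbf a(i)\ne\mathbf a^o(i)$ and $m-i\le2^{j+1}$. So $M$ drops by at least $\sqrt{2^j/(2nN)}$.

In both cases, the increase of $(p_t,b)$ is at least

$$C^{-1}\sqrt n\,h^{1/2-\beta}\ge C^{-1}k^{\beta^2}$$

times the largest possible decrease of $\ell$. The constants do not depend on $k_0$, so this factor exceeds $1$ for large $k_0$. Thus $u_t$ minimizes the Hamiltonian. At all remaining times the Hamiltonian vanishes identically. Hence $u$ is an extremal. ■

**Remark 6.4.** In Theorem 6.3, the derivative of $\Pi_\tau\phi$ in the direction $\sigma b$ is at most $C\tau^{-1/2-\beta}\|\phi\|_\infty$. This rate is integrable. So an integrable smoothing estimate does not by itself make the minimum principle sufficient, and the exponent $1/2$ in (7) cannot be raised in that role.

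The costs in both examples are discontinuous in time, as the assumptions of [1] permit. For $\sigma$ of infinite rank, Theorems 5.2 and 6.1 do not cover all semigroups. We have not treated state dependent or controlled diffusions, partial observation, or drifts depending on the law.
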